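# The Exact Width Cost of Reordering Softmax Attention and Recurrent Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid models interleave sliding-window attention with recurrent layers. Cooper et al. showed that an ordering with too few alternations can need $\Omega(m)$ bits per state or token, where $m$ is the window. However, the model that solves their task uses exponentially large lookup tables in place of attention. We determine how much of this gap remains when that model uses softmax attention. For every target ordering and every competing hybrid ordering, the width needed for exact simulation by smooth real-valued layers is $\Theta(m^{k/(k+1)})$, where $k\in\{0,1,\dots,\infty\}$ is given by a subsequence test on the two orderings. The upper bound uses window $O(m)$ and also holds at finite precision. Hence, except for the shortest alternation patterns, the $\Omega(m)$ separation cannot be extended to softmax attention. The lower bound allows unlimited precision, any fixed depth and any window. In particular, every wrong ordering needs width $\Omega(\sqrt m)$ on an explicit task that attention and running sums solve at width 4.

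## 1 Introduction

Designing a hybrid model includes choosing an order for its attention layers ($\mathtt T$) and its recurrent layers ($\mathtt S$). Cooper et al. [1] proved that this choice matters. For each ordering, they construct a task that it solves with window $m+1$ and $O(\log m)$ bits per state and token. An ordering that lacks its alternation pattern needs either $\Omega(m)$ bits or a polynomially larger window.

Their theorem treats a $\mathtt T$-layer as an arbitrary function of its window. This makes the lower bound strong, but the winning model uses the same freedom: it evaluates a random function of $m$ tokens. The authors name practical layer classes as a direction for future work. We take up that direction, keeping the competitor's layers arbitrary and requiring the winner to use softmax attention.

We obtain **the exact cost of every hybrid ordering**. The width that one ordering needs to reproduce another is always one of
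$$1,\quad m^{1/2},\quad m^{2/3},\quad m^{3/4},\quad\dots,\quad m,$$
up to constant factors, and we give the rule that selects it.

The upper bound shows that **the linear gap of [1] fails for softmax attention** whenever the target contains $\mathtt{STS}$. This conclusion holds in the finite-precision model of [1].

The lower bound shows that **the hierarchy itself survives, and a larger window does not remove it**. Here we count real dimensions and require exact computation by smooth layers. The competitor has no bound on its precision or its number of parameters.

Section 2 states the results and explains the ideas. Appendix A covers earlier work, and Appendices B and C contain the proofs.

## 2 Layer Ordering with Softmax Attention

**Preliminaries and Notation.** Following [1], a *profile* is a word over $\{\mathtt S,\mathtt T\}$ listing the layers from input to output. We write $\preceq$ for the subsequence order. The word $\mathrm{comp}(A)$ is obtained by shrinking each run of $A$ to one letter. Inputs are sequences of $L$ real vectors. Every map below is smooth ($C^\infty$) on an open set containing the values that occur, and may depend on the position.

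**Transformer Layer.** A *$\mathtt T$-layer* with window $W$ outputs $y_t=F_t(x_{t-W+1},\dots,x_t)$, with nonpositive positions omitted. An *attention layer* with window $m$ is the special case
$$y_t=G_t\left(x_t,\ \frac{\sum_{t-m<j\le t}e^{\langle Q_t(x_t),K_j(x_j)\rangle}V_j(x_j)}{\sum_{t-m<j\le t}e^{\langle Q_t(x_t),K_j(x_j)\rangle}}\right).$$
We also allow $G_t$ to read several such heads.

**State-Space Model Layer.** An *$\mathtt S$-layer* has a fixed initial state, updates it by $s_t=U_t(s_{t-1},x_t)$, and outputs $y_t=R_t(s_{t-1},x_t)$.

A model has *width* $d$ if its tokens and states have dimension at most $d$. Let $\mathcal M_A(d,W)$ be the models with profile $A$, width $d$ and window $W$. The *attention hybrids* $\mathcal H_\tau(d,m)\subseteq\mathcal M_\tau(d,m)$ are those whose $\mathtt T$-layers are attention layers, with queries, keys and values each of total dimension at most $d$.

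### 2.1 The Tradeoff between Ordering and Width

**Definition 1.** Let $A$ contain both letters. Form the word $\omega_k(A)$ from $\mathrm{comp}(A)$ by replacing

- each $\mathtt T$ by $\mathtt S$;
- each $\mathtt S$ that is the first or last letter by $\mathtt T$;
- every other $\mathtt S$ by $\mathtt T^k$.

Let $k(\tau,A)=\sup\{k\ge1:\omega_k(A)\preceq\tau\}$, with value $0$ if there is no such $k$.

The word $\omega_1(A)$ is $\mathrm{comp}(A)$ with the letters exchanged. So $k(\tau,A)\ge1$ exactly when $\mathrm{comp}(\tau)\not\preceq A$, the case that [1] calls a *wrong ordering*.

**Theorem 1.** *Let $\tau$ and $A$ be profiles of any depths, where $A$ contains both letters. Put $k=k(\tau,A)$ and $\theta=k/(k+1)$, with $\theta=1$ if $k=\infty$.*

1. *(Simulation) For every $d_0$ there is $C=C(\tau,A,d_0)$ such that, for all $m$ and $L$, every model in $\mathcal H_\tau(d_0,m)$ has the same outputs at all positions as some model in $\mathcal M_A(Cm^\theta,Cm)$.*

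2. *(Soundness) If $k\ge1$, there is $c=c(\tau,A)>0$ with the following property. For all $m\ge4$ and all $W$, some task of length $O(m+W)$ is solved by a model in $\mathcal H_\tau(4,m)$, while every model in $\mathcal M_A(d,W)$ that solves it on a nonempty open set of instances has $d\ge cm^\theta$.*

3. *(Explicit tasks) If $k\ge1$, item 2 holds with the bound $d\ge c\sqrt m$ for an explicit task built from softmax, products and running sums. If $k=\infty$, this task gives $d\ge cm$.*

The table gives some examples.

| Target $\tau$ | Competitor $A$ | $k$ | Width |
|---|---|---|---|
| $\mathtt{ST}$ | $\mathtt{TS}$ | $\infty$ | $\Theta(m)$ |
| $\mathtt{STS}$ | $\mathtt{TST}$ | $1$ | $\Theta(m^{1/2})$ |
| $\mathtt{STTS}$ | $\mathtt{TST}$ | $2$ | $\Theta(m^{2/3})$ |
| $(\mathtt{SSST})^g$ | $\mathtt{TST}$ | $g-1$ | $\Theta(m^{1-1/g})$ |
| $(\mathtt{ST})^g\mathtt S$ | $(\mathtt{TS})^q\mathtt T$ | $\lfloor g/q\rfloor$ | $\Theta(m^{k/(k+1)})$ |

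The second and third targets have the same compression. Repeating a layer changes only constant factors for the general layers of [1], but for attention it changes the exponent.

The lower bounds are local, so they also cover competitors that use ReLU or hard attention. On a suitable open set of instances, each of their finitely many sign tests has a fixed outcome.

**Warm Up: $\mathtt{STS}$ against $\mathtt{TST}$.** Let the target remember a key $z$, apply attention that depends on $z$, and sum the results. In $\mathtt{TST}$, the first layer cannot see $z$ and the last cannot carry a sum. The recurrent layer must therefore compute the attention itself.

The first layer can help by replaying $d$ old tokens at each position. If the recurrent layer stores $d$ queries, it handles $d^2$ query–key pairs per position. It must handle $m$ pairs per position, so $d\approx\sqrt m$ suffices. With $k$ attention layers, each one multiplies the number of replays by $m/d$. The condition becomes $(m/d)^k\lesssim d$, which gives the exponent $k/(k+1)$.

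**The Hard Task.** A *block* is a sequence $x=((v_1,\kappa_1),\dots,(v_n,\kappa_n))$ of pairs of reals, with $n\ge2m$. For $m\le i\le n$, let $(\alpha_{ij})_{i-m<j\le i}$ be the softmax of the scores $z\kappa_i\kappa_j$. Define
$$H_{\rm quad}(z,x)=\sum_{i=m}^n v_i\sum_j\alpha_{ij}v_j,\qquad H_{\rm first}(z,x)=H_{\rm quad}(0,x),\qquad H_{\rm last}(z,x)=\sum_j\alpha_{nj}v_j .$$

For finite $k$ we need one more function. Let $(a_0,\dots,a_{m-1})$ be the softmax of $(-j^2/m^2)_{0\le j<m}$, and put $a_j=0$ for other integers $j$. Given activation functions $f_0,\dots,f_k$, define
$$u^0_i=z+v_i,\qquad u^r_i=\sum_{j=1}^n a_{i-j}\,f_{r-1}(u^{r-1}_j),\qquad H_{\rm deep}(z,x)=\sum_{i=1}^n f_k(u^k_i).$$
We take $f_r(u)=\sum_{\nu\ge0}\xi_{r,\nu}u^\nu/\nu!$ with independent uniform $\xi_{r,\nu}\in[-1,1]$. Almost every draw works for all $m$ and $W$ at once.

**Definition 2 (Attention Chain).** Let $\mathrm{comp}(A)$ contain $q$ letters $\mathtt S$. An *instance* is a real number $z_0$ together with blocks $x^{(1)},\dots,x^{(q)}$. It is presented as
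$$(z_0,\ 0^\Delta,\ x^{(1)},\ 0^\Delta,\ \dots,\ x^{(q)},\ 0^\Delta),$$
where the last gap is omitted if $A$ ends in $\mathtt S$. Put $z_i=H_i(z_{i-1},x^{(i)})$. If the $i$-th $\mathtt S$ is the first letter of $\mathrm{comp}(A)$, then $H_i=H_{\rm first}$. If it is the last letter, then $H_i=H_{\rm last}$. Otherwise $H_i=H_{\rm deep}$ for item 2, and $H_i=H_{\rm quad}$ for item 3. The task is to output $z_q$ at the last position.

We make the blocks longer than the competitor's window, so a $\mathtt T$-layer can stretch a block by only a constant factor. It can still write any smooth encoding of the block, and the lower bound must handle every such encoding.

The encoding is the same for all keys $z$. For a generic key, the Taylor coefficients of the activations at different positions are therefore algebraically independent over those of the encoding. A derivation of the field $\mathbb R$ then lets us perturb one activation at one position while the encoding stays fixed. Tracking these perturbations shows that the recurrent layer must compute the values $u^r_i$, and must recompute them about as often as in the warm-up.

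### 2.2 Consequences at Finite Precision

In this subsection we use the bit model of [1], with $B$ bits per state and $P$ bits per token. A *finite-precision attention hybrid* has tokens and states of $O(\log m)$ bits. It has $O(1)$ heads per layer, and accumulates their numerators and denominators from left to right in $O(\log m)$ bits, under any fixed rounding rule. We assume that $L\le\mathrm{poly}(m)$ and that input tokens include their positions, as in the attention constructions of [1].

**Corollary 2.** *Let $\mathtt{STS}\preceq\tau$, and let $k$ be the number of letters $\mathtt T$ between the first and last $\mathtt S$ of $\tau$. Every finite-precision attention hybrid with profile $\tau$ and window $m$ is computed exactly by a $\mathtt{TST}$ model with*
$$W=O(m),\qquad B,P=O\big(m^{k/(k+1)}\log m\big).$$

For such $\tau$, the profile $\mathtt{TST}$ is a wrong ordering of depth at most $|\tau|$. Theorem 1(2) of [1] concludes that a wrong ordering needs $W=\Omega(m^{1/\epsilon})$ or $\max\{B,P\}=\Omega(m)$. By Corollary 2, this conclusion fails for every task family whose winning model is a finite-precision attention hybrid.

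## 3 Conclusion

With softmax attention, a wrong ordering always has a polynomial cost in width. The cost is sublinear once the competitor contains $\mathtt{TST}$, and its exponent is set by how many attention layers one recurrent run must absorb.

Our lower bounds concern exact computation by smooth layers. They do not imply bounds at finite precision or constant error, and we do not know whether Corollary 2 is tight in the bit model. The exponents strictly between $1/2$ and $1$ also use generic activations. Whether a fixed standard activation attains them remains open here.

## Appendix A Related Work

**Hybrid Models.** The closest work is [1]. We take from it the profile formalism, the shape of the chain task, and the staggered record of states in Lemma 10. It also observes that a $\mathtt T$-layer can rearrange the input for a later $\mathtt S$-layer. Its separations with standard attention concern shallow profiles.

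The papers [2, 3] separate hybrids from pure models. Merrill et al. [3] ask whether further alternations add power when attention is global. Theorem 1 answers the analogous question for windowed attention in the smooth model. The bounds in [4, 5] concern the number of full-attention layers or retrieval hops.

**Memory and Recomputation.** Lemma 2 uses tiling as in FlashAttention [6], with recursive recomputation. Saha and Ye [7] prove I/O lower bounds for one attention layer, for algorithms that compute its score matrix. The counting in Lemma 9 adapts the pebbling argument for superconcentrators and their stacks [8, 9]. Dwork, Naor and Wee [10] extract pebblings from general algorithms in the random-oracle model. We extract one from arbitrary smooth maps with arbitrary preprocessing.

**Smooth and Algebraic Lower Bounds.** Lemma 6(a) is Abelson's rank argument [11]. Counting Taylor coefficients goes back to Hilbert's thirteenth problem, and [12] applies it to neural networks. Transcendence degree is a standard lower-bound tool [13]. Lemma 8 uses common multiples of differential operators, an idea due to Ore [14].

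## Appendix B Proving Theorem 1

We first prove the simulation lemmas. We then bound the cost of each stage of the task, and finally combine the stages.

**Lemma 1 (Merging, as in [1, 2]).** *We have $\mathcal M_A(d,W)\subseteq\mathcal M_{\mathrm{comp}(A)}(|A|d,|A|W)$. Identity layers of either type can be inserted into any model or attention hybrid.*

*Proof.* Adjacent $\mathtt S$-layers merge by concatenating their states, and adjacent $\mathtt T$-layers merge by adding their windows. For the identity, take $R_t(s,x)=x$ or $G_t(x,\cdot)=x$. ∎

### B.1 Simulation with fewer alternations

**Lemma 2 (Folding).** *Consider an attention hybrid of depth $D$, width $d_0$ and window $m$, with at most $k$ attention layers. For every integer $1\le b\le m$, it is computed by a $\mathtt{TST}$ model with window $(D+2)m$ and width $O_{D,d_0}(b+(m/b)^k)$.*

*Proof.* Let $y^r$ be the output of layer $r$, with $y^0=x$. For $c\ge0$ put $t_r(c)=(c-D+r)m$. The *checkpoint* $\sigma_c$ lists the state of each $\mathtt S$-layer $r$ after position $t_r(c)$. We use the initial state if $t_r(c)\le0$, so $\sigma_0$ is a constant.

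Since $t_r(c)=t_{r-1}(c)+m$, induction on $r$ gives the following fact.

($*$) For $t>t_r(c)$, the token $y^r_t$ is determined by $\sigma_c$ and the inputs at positions in $(t_0(c),t]$.

Given $\sigma_c$, we define a procedure $\mathrm{Gen}(r)$ that emits $y^r_t$ for $t_r(c)<t\le(c+1)m$, in order.

- $\mathrm{Gen}(0)$ reads the inputs once.
- If layer $r$ is recurrent, $\mathrm{Gen}(r)$ runs $\mathrm{Gen}(r-1)$ once. It feeds the tokens after position $t_r(c)$ to the recurrence, starting from the state in $\sigma_c$.
- If layer $r$ is attention, $\mathrm{Gen}(r)$ splits its positions into batches of at most $b$. For each batch, it runs $\mathrm{Gen}(r-1)$ once to store the query tokens and once more to accumulate the numerators and denominators. It then emits the batch.

Each layer uses $O(bd_0)$ registers. The procedure $\mathrm{Gen}(D)$ makes $\Pi=O((m/b)^k)$ passes over at most $(D+1)m$ inputs, on a schedule that does not depend on the data. Since $t_r(c+1)\le(c+1)m$, it meets every component of $\sigma_{c+1}$ and can record it.

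Consider the $m$ positions in $((c+1)m,(c+2)m]$. The first $\mathtt T$-layer writes these $\Pi$ passes onto them, at most $(D+1)\Pi$ tokens per position, and also copies the current input. The $\mathtt S$-layer executes $\mathrm{Gen}(D)$, so it holds $\sigma_{c+1}$ at the end of the interval. Throughout the interval it outputs $(\sigma_c,x_t)$, and for $t\le m$ it outputs $(\sigma_0,x_t)$. The last $\mathtt T$-layer computes $y^D_t$ using ($*$). ∎

**Lemma 3 (Parsing).** *Write $\omega_{k+1}(A)=\pi_1\cdots\pi_l$, with one piece for each letter of $\mathrm{comp}(A)$. If $\omega_{k+1}(A)\not\preceq\tau$, then $\tau=\tau_1\cdots\tau_l$ for possibly empty words with $\pi_i\not\preceq\tau_i$.*

*Proof.* Let each $\tau_i$ in turn be the longest prefix of the remaining word that does not contain $\pi_i$. Suppose letters remain after $\tau_l$. Then each $\tau_i$, together with the letter after it, contains a copy of $\pi_i$. Consecutive pieces are powers of different letters, so these copies are disjoint and occur in order. This gives $\omega_{k+1}(A)\preceq\tau$, a contradiction. ∎

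### B.2 Completeness

**Lemma 4.** *If $\Delta\ge m$, the task of item 2 is solved in $\mathcal H_{\omega_k(A)}(4,m)$ for finite $k\ge 1$. The task of item 3 is solved in $\mathcal H_{\omega_1(A)}(4,m)$.*

*Proof.* Tokens have coordinates $(v,\kappa,z,y)$, and every layer preserves $v$ and $\kappa$. If $A$ begins with $\mathtt T$, the target begins with an $\mathtt S$-layer, which writes $z_0$ into the coordinate $z$. Otherwise the task does not use $z_0$.

The attention layers of stage $i$ write the summands of $H_i$ into $y$ on block $i$, and write $0$ elsewhere. The next $\mathtt S$-layer writes the running sum of $y$ into $z$. From the end of block $i$ onward, this sum equals $z_i$. The function $H_{\rm last}$ needs no final sum.

The functions $H_{\rm first}$, $H_{\rm quad}$ and $H_{\rm last}$ each use one attention layer, and $H_{\rm deep}$ uses $k$. Its $r$-th layer has values $f_{r-1}(u^{r-1}_j)$ on the block and $0$ elsewhere. At absolute position $t$, the query is $(2t,-1)/m^2$ and the key is $(t,t^2)$. Every window that ends in a block has $m$ positions, so the attention weights are the $a_{i-j}$. ∎

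### B.3 Stages with one attention layer

The next definition describes a recurrent layer that knows the key and reads an encoding made without it.

**Definition 3.** An *$(\ell,d)$-program* for $H(z,x)$ consists of a nonempty open interval $Z$, a nonempty open set $O$ of blocks, and smooth maps $E_1,\dots,E_\ell:O\to\mathbb R^d$ with the following property. For each $z\in Z$ there are smooth $\mathbb R^d$-valued maps $g_1,\dots,g_\ell$ such that, setting
$$s_0=0,\qquad w_t=(s_{t-1},E_t(x)),\qquad s_t=g_t(w_t),$$
the first coordinate of $s_\ell$ equals $H(z,x)$ for all $x\in O$.

We use the following fact twice.

**(G)** Suppose countably many real-analytic functions on $\mathbb R$ are algebraically independent over $\mathbb R$, and let $\mathbb F\subset\mathbb R$ be a countable field. Then, for all but countably many $z$, their values at $z$ are algebraically independent over $\mathbb F$.

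Indeed, there are countably many nonzero polynomials over $\mathbb F$, and each gives a nonzero analytic function, which has countably many zeros.

**Lemma 5.** *Every $(\ell,d)$-program for $H_{\rm quad}$ has $6\ell d^2\ge(n-m+1)(m-1)$.*

*Proof.* Fix a point of $O$ whose coordinates $\kappa_i$ are algebraically independent over $\mathbb Q$. All derivatives are evaluated at this point. Let $\mathbb F$ be the field generated by the first and second derivatives of the $E_t$.

For $m\le i\le n$, the Hessian of $H_{\rm quad}$ in $v$ has diagonal entry $2\alpha_{ii}$, and has entries $\alpha_{ij}$ for $i-m<j<i$. Their ratios give
$$\alpha_{ij}/\alpha_{ii}=\exp\big(z\kappa_i(\kappa_j-\kappa_i)\big).$$
The numbers $\kappa_i(\kappa_j-\kappa_i)$ are linearly independent over $\mathbb Q$. Distinct monomials in these functions of $z$ are thus exponentials with distinct rates, so the functions are algebraically independent over $\mathbb R$. By (G), for some $z\in Z$ the Hessian entries have transcendence degree at least $(n-m+1)(m-1)$ over $\mathbb F$.

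Fix this $z$. Let $\eta_t$ be the gradient of the program's output with respect to $s_t$. Let $B_t$ be the $2d\times2d$ Hessian of $\langle\eta_t,g_t\rangle$, with $\eta_t$ held fixed. The chain rule gives
$$\nabla_v^2H_{\rm quad}=\sum_t\Big[(D_vw_t)^\top B_t\,D_vw_t+\sum_{j=1}^d\Big\langle\eta_t,\frac{\partial g_t}{\partial E_{t,j}}\Big\rangle\nabla_v^2E_{t,j}\Big].$$
Both $\eta_t$ and $D_vw_t$ are polynomials over $\mathbb F$ in the entries of the Jacobians of $g_1,\dots,g_\ell$. So the Hessian is a polynomial over $\mathbb F$ in at most $\ell(2d^2+4d^2)$ numbers. ∎

**Lemma 6.** *Let $s$ and $E$ be smooth maps into $\mathbb R^d$, and let $G$ be smooth.*

*(a) If $H_{\rm first}=G(s(x_{\le m}),x_{>m})$ on a nonempty open set of blocks, then $d\ge m-1$.*

*(b) If $H_{\rm last}(z,x)=G(s(z,x_{<n}),E(x))$ on a nonempty open set, then $2d\ge m-2$.*

*Proof.* (a) Consider the matrix $\partial^2H_{\rm first}/\partial v_i\partial v_j$ for $m<i<2m$ and $1<j\le m$. Its entry is $1/m$ if $j>i-m$ and $0$ otherwise, so it is triangular of rank $m-1$. By the chain rule it factors through $\mathbb R^d$.

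(b) Shrink the open set to a box and fix $N$. Inside the box, choose $N$ values $\zeta_a$ of $z$, $N$ values $y_b$ of $\kappa_n$, and one value of each $\kappa_j$ with $n-m<j<n$. Take all of them to be nonzero rational multiples of square roots of distinct primes. Fix the other coordinates arbitrarily.

Let $\gamma_{ab}\in\mathbb R^{m-1}$ be the gradient of $H_{\rm last}$ in $(v_j)_{n-m<j<n}$ at $z=\zeta_a$ and $\kappa_n=y_b$. Ratios of entries of these vectors give the $N^2(m-2)$ numbers
$$\exp\big(\zeta_ay_b(\kappa_j-\kappa_{n-1})\big),\qquad n-m<j<n-1.$$
The exponents are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, their exponentials are algebraically independent over $\mathbb Q$.

By the chain rule, $\gamma_{ab}$ is a linear combination of $d$ vectors that depend only on $a$ and $d$ vectors that depend only on $b$. Counting the entries of these vectors and the coefficients gives
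$$N^2(m-2)\le2Nd(m-1)+2dN^2.$$
Let $N\to\infty$. ∎

### B.4 Stages with $k$ attention layers

The function $H_{\rm deep}$ does not depend on $\kappa$. We fix $\kappa$ and identify a block with $v\in\mathbb R^n$.

**Lemma 7.** *Almost surely, the following holds for all $m,n$ and all $v\in\mathbb Q^n$ with distinct coordinates. The functions*
$$z\mapsto f_r^{(\nu)}\big(u^r_i(z,v)\big)\qquad(0\le r\le k,\ \ 1\le i\le n,\ \ \nu\ge1)$$
*are algebraically independent over $\mathbb R$.*

*Proof.* By countability, it suffices to fix $m,n,v,N$ and exclude relations of degree at most $N$ among the functions with $\nu\le N$. Let $M$ be the number of monomials of degree at most $N$ in these functions. Choose $\zeta_1,\dots,\zeta_M$ so that the numbers $\zeta_a+v_i$ are all distinct. Evaluate the monomials at these $M$ points. It suffices to show that the resulting $M\times M$ determinant is almost surely nonzero.

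Distinct monomials are linearly independent, so some assignment of values to the quantities $f_r^{(\nu)}(u^r_i(\zeta_a,v))$ makes the determinant nonzero. Condition on all but the first $nM(N+1)$ coefficients of each $f_r$. We realize that assignment by choosing the remaining coefficients in $\mathbb R$, for $r=0,\dots,k$ in turn.

Suppose the $nM$ points $u^r_i(\zeta_a,v)$ are distinct, as they are for $r=0$. Hermite interpolation lets us prescribe $f_r$ and its first $N$ derivatives at these points. We give the derivatives their assigned values. The matrix $(a_{i-j})$ is triangular and invertible, so we can choose the values of $f_r$ to make the points of the next level distinct.

The determinant is therefore a nonzero analytic function of the remaining coefficients, and its zero set has measure zero. ∎

From now on, fix activations that satisfy Lemma 7.

Let $\mathbb K$ be the fraction field of the ring $\mathbb R[[\varepsilon_1,\dots,\varepsilon_n]]$ of formal power series. A *vector field* is an operator $\sum_jc_j\,\partial/\partial\varepsilon_j$ with $c_j\in\mathbb K$. The next lemma says that arbitrary functions of $u$ cannot be assembled from pieces none of which sees $u$.

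**Lemma 8.** *Let $u\ne0$ be a power series and let $w_1,\dots,w_N$ be tuples of power series, all without constant term. Suppose there are vector fields $X_t$ with $X_tw_t=0$ and $X_tu=1$. Let $\beta,\lambda_1,\dots,\lambda_N\in\mathbb K$. If for every $\nu\ge1$ there are power series $\psi_t$ with*
$$\beta u^\nu=\sum_t\lambda_t\,\psi_t(w_t),$$
*then $\beta=0$.*

*Proof.* Discard the terms with $\lambda_t=0$. The operator $Y_t=X_t-X_t(\lambda_t)/\lambda_t$ annihilates $\lambda_t\psi(w_t)$ for every $\psi$.

Call a differential operator $P$ over $\mathbb K$ *monic* if there is $J\ge0$ with the following property. For each $c\in\mathbb K$ there are $c_0,\dots,c_{J-1}\in\mathbb K$ such that, for all real polynomials $\phi$,
$$P\big(c\,\phi(u)\big)=c\,\phi^{(J)}(u)+\sum_{j<J}c_j\,\phi^{(j)}(u).$$
Products of monic operators are monic. Since $X_tu=1$, every operator $Y_t^J+\sum_{j<J}b_jY_t^j$ with $b_j\in\mathbb K$ is monic.

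Given any operator $P$, set $P_0=P$ and $P_{j+1}=Y_tP_j-P_jY_t$. Since $Y_t$ has order one, no $P_j$ has larger order than $P$. Operators of bounded order form a finite-dimensional space over $\mathbb K$, so there is a relation $P_J+\sum_{j<J}b_jP_j=0$. On the kernel of $Y_t$ we have $P_j=Y_t^jP$. Hence $(Y_t^J+\sum_{j<J}b_jY_t^j)P$ vanishes on that kernel.

Start from $P=1$ and apply this step for $t=1,\dots,N$. We obtain a monic $P$ that vanishes on the kernel of every $Y_t$. Thus $P(\beta u^\nu)=0$ for all $\nu\ge1$. Dividing by $u^\nu$ gives
$$\beta u^{-J}\,\nu(\nu-1)\cdots(\nu-J+1)+\sum_{j<J}c_ju^{-j}\,\nu(\nu-1)\cdots(\nu-j+1)=0 .$$
This polynomial in $\nu$ over $\mathbb K$ has infinitely many roots. Its coefficient $\beta u^{-J}$ of $\nu^J$ is therefore zero. ∎

**Lemma 9.** *Let $h=\lfloor m/2\rfloor\ge8d$ and $n\ge2km$. Every $(\ell,d)$-program for $H_{\rm deep}$ has*
$$\ell\ \ge\ \frac{n}{16d}\Big(\frac{h}{16d}\Big)^k .$$

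*Proof.* Call $(r,i)$ a *node of level $r$*.

**Step 1: choosing the key and the base point.** Let $O_0$ be the set of rational points of $O$ with distinct coordinates. Let $\mathbb F$ be the field generated by the $a_j$ and by all derivatives of the $E_t$ at points of $O_0$. This field is countable. By Lemma 7 and (G), we can fix $z\in Z$ such that, at each $v\in O_0$, the numbers
$$c_{r,i,\nu}=f_r^{(\nu)}\big(u^r_i(z,v)\big)/\nu!\qquad(\nu\ge1)$$
are algebraically independent over $\mathbb F$. Fix the maps $g_t$ for this $z$.

Pass to a nonempty open subset of $O$ on which all the maps $w_t$ and $(w_t,u^r_i)$ have constant rank. Choose $v^\circ\in O_0$ in this subset. Say that step $t$ *holds* $(r,i)$ if these two maps have the same rank. The constant rank theorem gives two cases near $v^\circ$.

- If step $t$ holds $(r,i)$, then $u^r_i=\vartheta(w_t)$ for a smooth function $\vartheta$.
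- Otherwise, some smooth vector field $X$ satisfies $Xw_t=0$ and $Xu^r_i=1$.

An interval of steps holds a node if one of its steps does.

The Jacobian of $(u^r_i)_i$ at $v^\circ$ is triangular with nonzero diagonal, so the nodes of one level have independent differentials. In an interval of $\ell'$ steps, every $w_t$ is a function of the incoming state and $\ell'$ encodings, which have $(\ell'+1)d$ coordinates in total. Hence
$$\text{an interval of }\ell'\text{ steps holds at most }2d\ell'\text{ nodes of each level.}\tag{1}$$

**Step 2: perturbing one node.** Replace each function and map by its Taylor series at the relevant point, with the constant term removed. Put $\varepsilon=v-v^\circ$ and $\phi_{r,i}(y)=\sum_{\nu\ge1}c_{r,i,\nu}y^\nu$. Then
$$u^0_i=\varepsilon_i,\qquad u^r_i=\sum_ja_{i-j}\,\phi_{r-1,j}(u^{r-1}_j),\qquad H_{\rm deep}=\sum_i\phi_{k,i}(u^k_i).$$

A *derivation* of $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ that satisfies the product rule. In characteristic zero, a derivation vanishing on a subfield can be prescribed freely on elements algebraically independent over it, and then extends to the whole field. So there is a derivation $\delta_{r,j,\nu}$ that vanishes on $\mathbb F$, sends $c_{r,j,\nu}$ to $1$, and sends the other $c$'s to $0$.

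Apply derivations to power series coefficient by coefficient. For series $w$ without constant term, the product rule gives
$$\delta(\psi(w))=(\delta\psi)(w)+\nabla\psi(w)\cdot\delta w.$$
The series $u^r_j$ involves only the $c$'s of levels below $r$. Therefore
$$\delta_{r-1,j,\nu}\,u^r_i=a_{i-j}\,(u^{r-1}_j)^\nu,\qquad \delta_{k,j,\nu}\,H_{\rm deep}=(u^k_j)^\nu.\tag{2}$$
Each of these derivations has $\delta E_t=0$, so the program satisfies
$$\delta s_t=(\delta g_t)(w_t)+\partial_sg_t(w_t)\,\delta s_{t-1}.\tag{3}$$

**Step 3: every node of level $k$ is held.** Iterate (3) from $\delta s_0=0$. This writes $\delta H_{\rm deep}$ as a finite sum of terms $\lambda\,\psi(w_t)$, where the multipliers $\lambda$ do not depend on $\delta$. If no step held $(k,j)$, then (2) and Lemma 8 with $\beta=1$ would give a contradiction.

**Step 4: a rank bound.** Fix an interval $I$ of steps and a level $r\ge1$. Let $R$ index some level-$r$ nodes that $I$ holds, and let $U$ index some level-$(r-1)$ nodes that it does not hold. We claim that
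$$\operatorname{rank}\,(a_{i-j})_{i\in R,\,j\in U}\le d.\tag{4}$$

Let $s$ be the state entering $I$. For $i\in R$, apply $\delta$ to the identity $u^r_i=\vartheta(w_t)$, and iterate (3) back to the start of $I$. This gives
$$\delta u^r_i=\Lambda_i\cdot\delta s+\big(\text{a finite sum of terms }\lambda\,\psi(w_t)\text{ with }t\in I\big).$$
Here $\Lambda_i\in\mathbb K^d$ and the multipliers $\lambda$ do not depend on $\delta$.

Take any $\mu\in\mathbb K^R$ with $\sum_i\mu_i\Lambda_i=0$, and any $j\in U$. Combine these identities with weights $\mu_i$, using $\delta=\delta_{r-1,j,\nu}$. The terms in $\delta s$ cancel. By (2), the left side is $\big(\sum_i\mu_ia_{i-j}\big)(u^{r-1}_j)^\nu$. No step of $I$ holds $(r-1,j)$, so Lemma 8 gives $\sum_i\mu_ia_{i-j}=0$.

These vectors $\mu$ form a space of dimension at least $|R|-d$. A real matrix has the same rank over $\mathbb K$ as over $\mathbb R$, so (4) follows.

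**Step 5: recomputation.** Let *group* $\gamma$ consist of the positions in $(\gamma h,(\gamma+1)h]$. Call $(r,i)$ *inner* if $i>rh$. We claim that, for $r\ge1$,
$$\begin{gathered}\text{an interval holding more than }2d\text{ inner nodes of level }r\\ \text{holds at least }h/2\text{ inner nodes of level }r-1.\end{gathered}\tag{5}$$

Suppose not. Choose a set $R$ of $d+1$ held inner nodes of level $r$ whose groups all have the same parity. If group $\gamma$ meets $R$, the level-$(r-1)$ nodes of group $\gamma-1$ are inner, and more than $h/2\ge d+1$ of them are not held. Put as many of these into $U$ as $R$ has nodes in group $\gamma$.

Positions whose groups differ by at least three are at distance at least $2h+1\ge m$. Also $a_{i-j}=0$ for $j>i$. So the matrix in (4) is block diagonal, with one square block for each such $\gamma$.

Within a block we have $0<i-j<m$. After rescaling rows and columns, the entries are $\rho_i^{\,j}$ with distinct positive $\rho_i=e^{2i/m^2}$. This is a generalized Vandermonde matrix, which is nonsingular by Descartes' rule of signs. The rank is thus $d+1$, contradicting (4).

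**Step 6: counting.** We show by induction on $r$ that an interval holding $N\ge4d$ inner nodes of level $r$ has length at least
$$\frac N{8d}\Big(\frac h{16d}\Big)^r.$$
For $r=0$ this follows from (1).

For $r\ge1$, scan the interval and close a piece as soon as it holds more than $2d$ inner nodes of level $r$. By (1), each closed piece holds at most $4d$ of them, and the remainder holds at most $2d$. So there are at least $(N-2d)/(4d)\ge N/(8d)$ closed pieces. By (5), each holds at least $h/2\ge4d$ inner nodes of level $r-1$. By induction, each has length at least $(h/16d)^r$.

By Step 3, the whole program holds all $n-kh\ge n/2$ inner nodes of level $k$. The lemma follows. ∎

### B.5 Proof of Theorem 1

**Item 1.** If $k=\infty$, one $\mathtt S$-layer of width $O(m)$ can store all the recurrent states and the last $m$ inputs of every attention layer.

Otherwise $\omega_{k+1}(A)\not\preceq\tau$, and Lemma 3 assigns a factor $\tau_i$ to each letter of $\mathrm{comp}(A)$.

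- A letter $\mathtt T$ receives only attention layers.
- A letter $\mathtt S$ receives only recurrent layers if it is first or last, or if $k=0$.
- Any other $\mathtt S$ receives a factor with at most $k$ attention layers.

In the third case, apply Lemma 2 with $b=\lceil m^\theta\rceil$, so that $(m/b)^k\le m^\theta$. The two new $\mathtt T$-layers merge with those assigned to the neighboring letters. Lemma 1 then gives a model with profile $A$, width $O(m^\theta)$ and window $O(m)$.

**Items 2 and 3.** Set
$$d_1=|A|d,\qquad W_1=\max\{|A|W,m\},\qquad n=2|\tau|W_1,\qquad\Delta=(q+1)W_1 .$$
The task of Definition 2 then has length $O(m+W)$. If $k=\infty$, every stage is $H_{\rm first}$ or $H_{\rm last}$, so the tasks of the two items coincide. By Lemmas 1 and 4, the task is solved in $\mathcal H_\tau(4,m)$.

Let a model in $\mathcal M_A(d,W)$ solve it on a nonempty open set $\Omega$ of instances. By Lemma 1, we may assume that the model lies in $\mathcal M_{\mathrm{comp}(A)}(d_1,W_1)$. Call its recurrent layers $\mathtt S_1,\dots,\mathtt S_q$.

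Let $p_0=1$, and let $p_i$ be the last position of block $i$. Let $C_i$ list the state of $\mathtt S_j$ after position $p_i+jW_1$, for $j=1,\dots,i$. Thus $C_0$ is empty, and we define $C_q$ only if $A$ ends in $\mathtt T$. These positions lie in the gap after block $i$, so $C_i$ depends only on the prefix $(z_0,x^{(1)},\dots,x^{(i)})$.

**Lemma 10 (State record, after [1]).** *The following are smooth functions of $C_i$ and the input tokens after position $p_i$:*

*(a) the states and outputs of $\mathtt S_j$ at positions greater than $p_i+jW_1$, for $j\le i$;*

*(b) the outputs of the $\mathtt T$-layer following $\mathtt S_i$ at positions at least $p_i+\Delta$. For $i=0$ this means the initial $\mathtt T$-layer, if there is one.*

*Proof.* The inputs of $\mathtt S_j$ at positions greater than $p_i+jW_1$ depend only on the outputs of $\mathtt S_{j-1}$ at positions greater than $p_i+(j-1)W_1$. For $j=1$, they depend only on the input tokens after $p_i$. The starting state is part of $C_i$, so (a) follows by induction on $j$. Part (b) follows because $\Delta\ge(i+1)W_1$. ∎

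Call $z_i$ *exposed* if it is a smooth function of $C_i$ on some nonempty open subset of $\Omega$. The key $z_0$ is not exposed.

Suppose $z_{i-1}$ is not exposed, and take any open box in $\Omega$. Pass to an open set of its prefixes on which $C_{i-1}$ has constant rank. If the derivative of $z_{i-1}$ vanished along all fibers of $C_{i-1}$, the constant rank theorem would make $z_{i-1}$ exposed. So the box contains a smooth curve of prefixes on which $C_{i-1}$ is constant and $z=z_{i-1}$ is a parameter. Call it a *hidden curve*.

Assume now that $d$ is below the claimed bound, with $c$ sufficiently small. We show by induction that $z_i$ is not exposed whenever $C_i$ is defined.

*Case 1: $\mathtt S_i$ is the first layer.* Then $i=1$, and this layer reads the input directly. Fix $z_0$. The record $C_1$ is a smooth function of the state after $m$ tokens of the block and of the remaining tokens. If $z_1$ were exposed, Lemma 6(a) would give $d_1\ge m-1$, contrary to our assumption.

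*Case 2: $\mathtt S_i$ has a $\mathtt T$-layer on both sides.* Suppose $z_i$ is a smooth function of $C_i$ on some box. Restrict the prefix to a hidden curve in that box.

By Lemma 10(b), the inputs of $\mathtt S_i$ from the start of block $i$ through position $p_i+iW_1$ depend on $x^{(i)}$ alone. By Lemma 10(a), so do the first $i-1$ states in $C_i$. The key $z$ enters only through the state of $\mathtt S_i$ before the block, which we absorb into $g_1$.

Run $\mathtt S_i$ over these positions. In one more step, read the other $i-1$ states and output $z_i$. This is an $(\ell,qd_1)$-program for $H_i$ with
$$\ell\le n+qW_1+1\le(q+1)n.$$
For $H_{\rm quad}$, Lemma 5 gives $12(q+1)(qd_1)^2\ge m-1$. For $H_{\rm deep}$, Lemma 9 gives
$$8qd_1>\lfloor m/2\rfloor\qquad\text{or}\qquad(q+1)(16qd_1)^{k+1}\ge\lfloor m/2\rfloor^k .$$
Each of these contradicts the assumption on $d$, which completes the induction.

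If $A$ ends in $\mathtt T$, Lemma 10(b) makes the final output a smooth function of $C_q$. Then $z_q$ is exposed, a contradiction.

If $A$ ends in $\mathtt S$, restrict the prefix to a hidden curve for $z_{q-1}$, and write $x=x^{(q)}$. By Lemma 10(b), the last input of $\mathtt S_q$ has the form $E(x)$. By causality, its preceding state has the form $s(z,x_{<n})$. Lemma 6(b) gives $2d_1\ge m-2$, again a contradiction. ∎

## Appendix C Omitted Details in Section 2.2

*Proof of Corollary 2.* We have $\omega_j(\mathtt{TST})=\mathtt S\mathtt T^j\mathtt S$, so the $k$ in the corollary equals $k(\tau,\mathtt{TST})$. Apply the simulation of Theorem 1(1).

That simulation only stores tokens, states and accumulators, and re-executes the target's own operations. Each attention sum is accumulated from left to right, so the rounding is reproduced exactly. Each of the $O(m^{k/(k+1)})$ registers and token entries takes $O(\log m)$ bits.

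It remains to match two conventions of [1]. Its layers do not depend on the position, so every layer passes on the position stored in the input token. Its $\mathtt S$-layers output a function of the new state, so we include the output token in the state. Neither change affects the bounds. ∎
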